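# Cross-validated penalized M-estimation with current status data: a square root rule for refitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuning parameters are usually selected on subsamples and then used in a final fit to all the data. The general theory of cross validation describes only the subsample fits. We show that the final fit inherits their accuracy, for arbitrary and possibly nonconvex penalties, if the penalty added to the averaged loss is inversely proportional to the square root of the sample size. The result holds for i.i.d. data in a fixed dimension and bounded losses satisfying Bernstein's variance condition. Its remainder involves the variation of the fitted losses, and no entropy or stability condition is needed. For nonparametric least squares with current status data, a fixed number $V$ of folds and polynomially many candidates, the remainder is $O(\log n/n)$ for all event and censoring distributions. If the penalties are also convex, the risk is within a factor arbitrarily close to $V/(V-1)$ of the best full sample risk, up to such a remainder. Every other constant rescaling fails for some convex penalties. As an application, we prove the adaptive rates that Ma and Kosorok (2006) conjectured for their cross-validated estimators, in the nonparametric and Cox models. This uses the square root rule, boundedness and design conditions, and finiteness of their penalty at the truth.

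**Keywords** Adaptive estimation · Cross validation · Current status data · Oracle inequality · Penalized M-estimator

## 1 Introduction

In a current status study each subject is examined once, and the examination shows only whether an event has already happened. Such data occur in demography, in tumor experiments and in studies of infection (Jewell and Shiboski, 1990). Write $Y$ for the event time, $F_0$ for its distribution function and $T$ for the examination time. The maximum likelihood estimator of $F_0$ converges at rate $n^{1/3}$ (Groeneboom and Wellner, 1992), as does the estimated cumulative baseline hazard in the Cox model (Huang, 1996). When $F_0$ is smooth, kernel smoothing (Groeneboom et al., 2010) and model selection (Brunel and Comte, 2009) give faster rates.

Ma and Kosorok (2006), building on Van de Geer (2001), proposed penalized M-estimators that choose the order of their own roughness penalty. Two tuning parameters remain. They suggested selecting these by two fold cross validation and then refitting on the whole sample. They conjectured that the refitted estimator has the optimal adaptive rate, and left the proof open (their Sects. 2.4 and 5).

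The difficulty is the refit. General oracle inequalities for cross validation concern the estimators computed on the training sets, or their average (Van der Vaart et al., 2006; Feng and Simon, 2019). Lecué and Mitchell (2012) reach the refitted estimator by assuming stability. Other results use the structure of a particular method, such as linear smoothers (Li, 1987), projection density estimators (Arlot and Lerasle, 2016), the lasso (Chetverikov et al., 2021), or convex penalties in high dimensional linear models (Bellec, 2026). Chaudhuri and Chatterjee (2023) note the lack of a general analysis and change the selection rule instead. Nor can one simply assume that more data help, since the risk of an empirical risk minimizer can increase with the sample size (Loog et al., 2019). The penalty of Ma and Kosorok is a hard case: it is nonconvex, and a small change in the data can switch its order.

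The goal of this paper is to solve the refitting problem without using any property of the penalty. We keep the usual procedure, except that on a training set of size $m$ the penalty added to the averaged loss is multiplied by $\sqrt{n/m}$. For constraints and sieves this changes nothing. For nonparametric least squares with current status data, $V$ equal folds and any $K$ candidate penalties $p$, we prove that with high probability

$$
\|\hat F-F_0\|\le \min_p\Big\{\frac1V\sum_{v=1}^V\|\hat F_{p,v}-F_0\|^2\Big\}^{1/2}+CV\sqrt{\frac{\log(Kn)}{n}}. \tag{1}
$$

Here $\hat F$ is the refit, the $\hat F_{p,v}$ are the training fits, and the norm is that of $L_2$ under the law of $T$. Nothing is assumed about that law or about $F_0$. For fixed $V$ and polynomial $K$, the squared remainder is far smaller than $n^{-2/3}$, the rate given by the entropy of the model. This is why adaptive rates survive refitting.

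Inequality (1) is a case of a theorem for bounded losses under Bernstein's variance condition, in any fixed dimension. We know of no published oracle inequality for the refit that allows both arbitrary penalties and arbitrary designs.

The proof rests on one observation. Under the square root rule, the criterion at sample size $k$ is equivalent to

$$
\sqrt k\times\text{excess risk}+\text{empirical process}+\text{a penalty not depending on }k .
$$

The law of the empirical process hardly depends on $k$. A larger sample therefore only puts more weight on the excess risk, which cannot increase the risk of the minimizer. To make this precise we use strong approximation, together with the description of a risk through a deterministic profile due to Chatterjee (2014) and Van de Geer and Wainwright (2017). The scale $k^{-1/2}$ is familiar from the lasso, but here it serves for every penalty.

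Section 2 gives the general theorems. Section 3 applies them to the nonparametric and Cox models. Section 4 shows that the square root rule and the variation term are both needed. Concluding remarks are in Sect. 5, and two proofs are in the Appendices.

## 2 Cross-validated penalized M-estimation

Let $\mathcal F$ be a parameter set and $\ell_f(x)$ the loss of $f\in\mathcal F$ at the observation $x$. Let $\ell_0$ be a bounded reference loss, usually that of the true parameter. Put $g_f=\ell_f-\ell_0$, and write $\rho^2(f)=Pg_f$ for the excess risk. Losses and estimators are assumed measurable.

### 2.1 Data and model assumptions

We assume the following.

A1. $X_1,\dots,X_n$, $n\ge3$, are i.i.d. with law $P$ on a Borel set $\mathcal X\subset\mathbb R^d$.

A2. There is $b\ge1$ such that $|g_f|\le b$ and $Pg_f^2\le b\,Pg_f$ for all $f\in\mathcal F$.

A3. $\mathcal P$ is a nonrandom list of $K$ functions $p:\mathcal F\to[0,\infty]$, none identically infinite. The list may depend on $n$.

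Condition A2 is Bernstein's variance condition, the usual assumption for fast rates in hold-out selection. Condition A3 allows nonconvex penalties, and constraints are the case $p\in\{0,\infty\}$.

**Definition 2.1** A box is a product of $d$ intervals of any kind. The variation $\|g\|_v$ is the infimum of the numbers $M$ such that $g$ is a uniform limit on $\mathcal X$ of finite sums $\sum_jc_j1_{B_j}$, with boxes $B_j$ and $\sum_j|c_j|\le M$.

For example, a monotone function from an interval into $[0,c]$ has variation at most $c$, as is seen by slicing its range. Set

$$
L_n=\begin{cases}\log n,&d=1,\\(\log n)^{d+5/2},&d\ge2,\end{cases}
\qquad
\varepsilon_n(M)=\Big\{\frac{b\log(Kn)+ML_n}{n}\Big\}^{1/2}.
$$

Throughout, $a\ge1$ is fixed. In this section and Appendix A, constants $C$ depend only on $a$ and $d$.

### 2.2 The cross-validated penalized M-estimators

Let $\mathbb P_k$ be the empirical measure of a sample of size $k\le n$. A *fit* with penalty $p$ is any element of $\mathcal F$ that minimizes

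$$
\mathbb P_k\ell_f+\sqrt{n/k}\;p(f) \tag{2}
$$

to within $1/n$. We call the factor in (2) the square root rule.

Suppose that $V\ge2$ divides $n$, and split the indices, independently of the data, into $V$ equal folds. Let $\hat f_{p,v}$ be a fit computed only from the $m=n(1-1/V)$ observations outside fold $v$. Let $\hat f_p$ be a fit to the whole sample. With $\mathbb P^{(v)}$ the empirical measure of fold $v$, let $\hat p$ be any minimizer of

$$
\mathrm{CV}(p)=\frac1V\sum_{v=1}^V\mathbb P^{(v)}\ell_{\hat f_{p,v}} .
$$

The final estimator is the refit $\hat f=\hat f_{\hat p}$.

### 2.3 Finite sample properties

The main result compares fits at two sample sizes.

**Theorem 2.1** *(Refitting inequality) Assume A1–A3. Let $n/2\le m<n$, and fix a subsample of size $m$. With probability at least $1-n^{-a}$, for every $p\in\mathcal P$, every full sample fit $f_n$ and every subsample fit $f_m$ with penalty $p$,*

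$$
\rho(f_n)\le\rho(f_m)+C\,\frac{n}{n-m}\,\varepsilon_n(\hat M),
\qquad \hat M=\max\{\|\ell_{f_n}\|_v,\|\ell_{f_m}\|_v\}.
$$

Only the variation of the two fitted losses enters. No bound over $\mathcal F$ is assumed.

Two technical results are needed. Write $\mathbb G_k=\sqrt k(\mathbb P_k-P)$. The unit ball of $\|\cdot\|_v$ is the closed symmetric convex hull of a VC class, so it is Donsker (Van der Vaart and Wellner, 1996, Sect. 2.10). Hence the $P$-Brownian bridge has a version whose paths are linear, and are bounded and $L_2(P)$-continuous on this ball. We use such versions, with $\ell_0$ added to the index set.

**Technical Tool 2.1** For a sample of size $k\le n$ there is, on an extension of the probability space, a $P$-Brownian bridge $\mathbb B_k$ such that, with probability at least $1-n^{-a}$,

$$
|\mathbb G_kg-\mathbb B_kg|\le C\|g\|_v\,L_n/\sqrt k\qquad\text{whenever }\|g\|_v<\infty. \tag{3}
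$$

By linearity and continuity it suffices to have (3) for indicators of boxes. For $d=1$ this is the theorem of Komlós et al. (1975). Appendix A gives a proof for $d\ge2$.

**Technical Tool 2.2** Let $Z$ be the almost surely finite infimum of a separable Gaussian process with any mean function and with variances at most $\sigma^2$. Then $\Pr(|Z-\mathrm EZ|>\sigma\sqrt{2x})\le2e^{-x}$. This is Gaussian concentration (Boucheron et al., 2013, Theorem 5.6).

*Proof of Theorem 2.1* Since $\rho\le\sqrt b$, there is nothing to prove if $\hat ML_n\ge bn$. Let $M$ range over the values $2^jb/L_n$, $0\le j\le\lceil\log_2n\rceil$. Put $h=\sqrt{b/n}$, and let $r$ range over the grid $h,2h,\dots,\lceil\sqrt n\rceil h$.

For given $p$ and $M$, let $\mathcal F_M=\{f:\|\ell_f\|_v\le M,\ p(f)<\infty\}$. Attach a bridge to each of the two samples, and define

$$
Z_k(r)=\inf\{\mathbb B_kg_f+\sqrt n\,p(f):f\in\mathcal F_M,\ \rho(f)\le r\},\qquad k=m,n .
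$$

Call $r$ admissible if this set is nonempty. The infimum is then finite. It may be taken over a countable set, because the pairs $(\ell_f,p(f))$ form a separable subset of $L_2(P)\times\mathbb R$. The two bridges have the same law, so

$$
z(r)=\mathrm EZ_k(r)\quad\text{does not depend on }k .
$$

By A2, the variances in $Z_k(r)$ are at most $br^2$. Apply Technical Tool 2.1 with a larger $a$, and Technical Tool 2.2 with a union bound. With probability at least $1-n^{-a}$, inequality (3) holds for both samples, and

$$
|Z_k(r)-z(r)|\le Cr\sqrt{b\log(Kn)} \tag{4}
$$

for both $k$, all $p$, all $M$ and all admissible $r$. The joint law of the bridges plays no role. We work on this event, and take the smallest $M\ge\hat M$, so that $ML_n\le2\hat ML_n+b$.

The fit $f_k$ belongs to $\mathcal F_M$ and minimizes, to within $n^{-1/2}$,

$$
H_k(f)=\sqrt k\,\mathbb P_kg_f+\sqrt n\,p(f)=\sqrt k\,\rho^2(f)+\mathbb G_kg_f+\sqrt n\,p(f).
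$$

By (3), replacing $\mathbb G_k$ by $\mathbb B_k$ changes $H_k$ on $\mathcal F_M$ by a term not depending on $f$, plus an error of at most $CML_n/\sqrt k$. Let $r_k$ be the smallest grid point not below $\rho(f_k)$. Then $\sqrt k\{r_k^2-\rho^2(f_k)\}\le2\sqrt b\,r_k$. Consequently, for every admissible $r$,

$$
\sqrt k\,r_k^2+Z_k(r_k)\le\sqrt k\,r^2+Z_k(r)+2\sqrt b\,r_k+w,\qquad w=CML_n/\sqrt n .
$$

With $u=C\sqrt{b\log(Kn)}$, inequality (4) turns this into

$$
\sqrt k\,r_k^2+z(r_k)\le\sqrt k\,r^2+z(r)+u(r_k+r)+w . \tag{5}
$$

Use (5) with $(k,r)=(n,r_m)$ and with $(k,r)=(m,r_n)$, and add. The function $z$, which contains all dependence on the penalty, cancels:

$$
(\sqrt n-\sqrt m)(r_n^2-r_m^2)\le2u(r_n+r_m)+2w .
$$

Put $c=\sqrt n-\sqrt m\ge(n-m)/(2\sqrt n)$ and $D=r_n-r_m$. If $D>0$, division by $r_n+r_m\ge D$ gives $cD\le2u+2w/D$. Hence $D\le2u/c+\sqrt{2w/c}$. Since $\rho(f_n)\le r_n$ and $r_m\le\rho(f_m)+h$, the theorem follows. □

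### 2.4 Tuning parameter selection

Write $\bar\rho^2(p)=V^{-1}\sum_v\rho^2(\hat f_{p,v})$.

**Theorem 2.2** *(Oracle inequality for the refit) Assume A1–A3. With probability at least $1-n^{-a}$,*

$$
\rho(\hat f)\le\min_{p\in\mathcal P}\bar\rho(p)+CV\varepsilon_n(\hat M),
$$

*where $\hat M$ is the largest variation among the losses of the $V+1$ fits with penalty $\hat p$.*

*Proof* The selection step is standard (compare Van der Vaart et al., 2006). Put $e=C\{bV\log(Kn)/n\}^{1/2}$. Apply Bernstein's inequality to each fold, conditionally on its training set, and average over the folds. With probability at least $1-n^{-a}/2$,

$$
|\mathrm{CV}(p)-\mathbb P_n\ell_0-\bar\rho^2(p)|\le e\bar\rho(p)+e^2\qquad\text{for all }p .
$$

Thus $\bar\rho^2(\hat p)-\bar\rho^2(p)\le e\{\bar\rho(\hat p)+\bar\rho(p)\}+2e^2$, which gives

$$
\bar\rho(\hat p)\le\min_p\bar\rho(p)+2e . \tag{6}
$$

Now apply Theorem 2.1, with $a+2$ in place of $a$, to each training set. It holds for all $p$ at once, and hence for $\hat p$. Averaging over $v$ gives $\rho(\hat f)\le\bar\rho(\hat p)+CV\varepsilon_n(\hat M)$. □

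For convex problems the refit also competes with the best fit to the whole sample.

**Theorem 2.3** *(Comparison with the full sample oracle) Assume A1–A3 and $\sup_f\|\ell_f\|_v\le M$. Suppose that $\mathcal F$ is convex, and that $\ell_f(x)$, $\rho(f)$ and all the penalties are convex in $f$. For each $0<\eta<1$, with probability at least $1-n^{-a}$,*

$$
\rho(\hat f)\le(1+\eta)\sqrt{\frac V{V-1}}\;\min_{p\in\mathcal P}\rho(\hat f_p)+C(V+\eta^{-1})\,\varepsilon_n(M).
$$

The proof reverses the inequality of Theorem 2.1. For Euclidean projections, deterministic analogues of both directions go back to Gafni and Bertsekas (1984). Here the convexity that we need comes from a third, smaller sample.

*Proof* We may assume that $ML_n\ge b$ and that $\eta$ is smaller than a fixed constant. We may also assume $\eta^2n\ge1$, since otherwise the remainder exceeds $\sqrt b$. Put $j=\lfloor\eta^2n\rfloor$, and attach a bridge to the first $j$ observations as well. Fix $p$ and a training set. For $k=j,m,n$, redefine

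$$
Z_k(r)=\inf\{\sqrt j\,\rho^2(f)+\mathbb B_kg_f+\sqrt n\,p(f):\rho(f)\le r\},\qquad z(r)=\mathrm EZ_k(r).
$$

As before, (3) and (4) hold with high probability, simultaneously for all penalties and folds. For $k=m,n$, inequality (5) then holds with $\sqrt k$ replaced by $A_k=\sqrt k-\sqrt j$.

The function $r\mapsto\inf\{H_j(f):\rho(f)\le r\}$ is convex. By (3), it differs from $Z_j(r)$ by a term not depending on $r$, plus an error of at most $Cw/\eta$. So for every multiple $t$ of $h$ in $[0,r_m-r_n]$,

$$
z(r_n+t)+z(r_m-t)\le z(r_n)+z(r_m)+4ur_m+Cw/\eta .
$$

Add this to (5) for $(k,r)=(n,r_n+t)$ and for $(k,r)=(m,r_m-t)$. With $D=(A_mr_m-A_nr_n)/(A_m+A_n)$, the result is

$$
(A_m+A_n)(2tD-t^2)\le8ur_m+Cw/\eta .
$$

If $D\ge h$, then $D\le r_m-r_n$, and we can choose $t\in[D/2,D]$, so that $2tD-t^2\ge3D^2/4$. Since $A_m+A_n\ge\sqrt n$, in all cases

$$
D\le h+C\{(ur_m+w/\eta)/\sqrt n\}^{1/2}\le\eta r_m+C\varepsilon_n(M)/\eta .
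$$

Now $r_m=(A_n/A_m)r_n+(1+A_n/A_m)D$, and $A_n/A_m\le(1+C\eta)\sqrt{n/m}$. Therefore

$$
\rho(\hat f_{p,v})\le(1+C\eta)\sqrt{n/m}\,\rho(\hat f_p)+C\varepsilon_n(M)/\eta .
$$

Insert this in Theorem 2.2 and rescale $\eta$. □

For least squares, $\rho(f)$ is an $L_2$ distance and so is convex. Suppose that $V\to\infty$ slowly enough that $V\varepsilon_n(M)/\min_p\rho(\hat f_p)\to0$ in probability. Taking $\eta=1/V$ gives $\rho(\hat f)/\min_p\rho(\hat f_p)\to1$ in probability. This is asymptotic optimality in the sense of Li (1987), for general convex penalties.

## 3 Models with current status data

We observe $T>0$ and $\Delta=1\{Y\le T\}$, coded as the single real variable $(2\Delta-1)T$. Every candidate function is monotone, so the variation term is bounded automatically.

### 3.1 The nonparametric model

Let $Y$ and $T$ be independent, and put $\|F\|^2=\mathrm EF^2(T)$. We consider two losses.

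*Least squares.* Let $\mathcal F$ consist of all nondecreasing functions with values in $[0,1]$, and let $\ell_F=\{\delta-F(t)\}^2$. Then $\rho(F)=\|F-F_0\|$ and $|g_F|\le2|F-F_0|$, so A2 holds with $b=4$. The loss is monotone on each half line of the coded variable, so $\|\ell_F\|_v\le2$.

*Likelihood.* Restrict the values to $[c_0,1-c_0]$, with $c_0>0$, and assume that $F_0(T)$ lies in this range. Let $\ell_F$ be the negative log-likelihood. Then $|g_F|\le b_0=\log(1/c_0)$ and $\|\ell_F\|_v\le2b_0$. We have $Pe^{-g_F}=1$, and

$$
e^{-g}-1+g\ge g^2/(2+b_0)\qquad\text{for }g\le b_0 . \tag{7}
$$

So A2 holds with $b=2+b_0$. By Pinsker's inequality, $\rho^2(F)\ge2\|F-F_0\|^2$.

Theorems 2.2 and 2.3 with $d=1$ now give the following.

**Theorem 3.1** *(Cross validation with current status data) Assume A1 and A3. For least squares, inequality (1) holds with probability at least $1-n^{-a}$, for every $F_0$ and every law of $T$, with $C$ depending only on $a$. If the penalties are convex, Theorem 2.3 applies with $b=4$ and $M=2$. For the likelihood, (1) holds with $\rho(\cdot)$ in place of $\|\cdot-F_0\|$, and $C$ depends also on $c_0$.*

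### 3.2 Adaptive convergence rates

Now let $T\in[\tau_l,\tau_u]$, and let $\|\cdot\|_2$ be the Lebesgue norm on this interval. The roughness functionals of Ma and Kosorok are

$$
J_1(F)=\|F'/F\|_2,\qquad J_s(F)=\|(\log F')^{(s-1)}\|_2\quad(s\ge2),
$$

taken to be infinite when undefined. With $\nu_s=n^{-s/(2s+1)}$, their penalty is

$$
p_{S,\lambda_0,\lambda_1}(F)=\min_{1\le s\le S}\lambda_1^2\nu_s^2\{J_s^2(F)+\lambda_0^2\}. \tag{8}
$$

We use the exponent in their condition B1, and the averaged loss to which that exponent corresponds.

**Theorem 3.2** *(Adaptive convergence rates) Use either loss of Sect. 3.1. Let $V$ be fixed and $\log K=O(\log n)$. The following hold whatever else the list $\mathcal P$ contains.*

*(i) If $\mathcal P$ contains the zero penalty, then $\|\hat F-F_0\|^2=O_P(n^{-2/3})$.*

*(ii) Suppose that $\mathcal P$ contains the constraints $\|F^{(s)}\|_2\le2^j$ for $1\le s,j\le n$. If $F_0$ belongs to the Sobolev space of integer order $s_0\ge1$, then $\|\hat F-F_0\|^2=O_P(n^{-2s_0/(2s_0+1)})$.*

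*(iii) With the list in (ii), if $F_0$ is analytic on a neighborhood of $[\tau_l,\tau_u]$, then $\|\hat F-F_0\|^2=O_P(\log n/n)$.*

*(iv) Suppose that $J_{s_0}(F_0)<\infty$ and that $T$ has a density bounded away from zero on $[\tau_l,\tau_u]$. Suppose that, for some fixed $S\ge s_0$, the list contains (8) with $\lambda_1=1$ and $\lambda_0=2^j$, $1\le j\le n$. Then $\|\hat F-F_0\|^2=O_P(n^{-2s_0/(2s_0+1)})$.*

The proof is in Appendix B.

Take $V=2$, and let $\lambda_0$ and $\lambda_1$ run over $2^j$, $|j|\le n$. Then (iv) proves the conjecture of Ma and Kosorok for their procedure with the half sample penalty multiplied by $\sqrt2$. It covers both of their estimators and any way of breaking ties. Their assumption B2 on the roughness of the estimator is not needed. Listing every $S\le n$ also removes the known upper bound on the smoothness.

For $s_0\ge2$, finiteness of $J_{s_0}(F_0)$ forces $F_0'$ to be positive. Part (ii) allows flat stretches and any law of $T$ on the interval. Part (iii) covers very smooth functions such as the exponential, for which Ma and Kosorok did not obtain full adaptivity.

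### 3.3 The Cox model

Let $Z\in\mathbb R^{d-1}$ be a covariate, and suppose that

$$
\Pr(\Delta=1\mid T,Z)=1-\exp\{-e^{\beta_0'Z}\Lambda_0(T)\}.
$$

The parameter is $f=(\beta,\Lambda)$. The loss is either the negative log-likelihood or the squared difference between $\delta$ and the fitted probability. We assume:

C1. $T\in[\tau_l,\tau_u]$, $Z$ is bounded, and $\mathrm E\,\mathrm{Var}(Z\mid T)$ is positive definite.

C2. $\mathcal F$ is the product of a compact set of vectors $\beta$ and the set of nondecreasing $\Lambda$ with values in $[1/B,B]$, and it contains $(\beta_0,\Lambda_0)$.

**Theorem 3.3** *(Cross validation in the Cox model) Assume A1, A3, C1 and C2. For arbitrary penalties on $(\beta,\Lambda)$, with probability at least $1-n^{-a}$,*

$$
\rho(\hat\beta,\hat\Lambda)\le\min_p\bar\rho(p)+CV\{(\log K+L_n)/n\}^{1/2},
$$

*where $C$ depends only on $a$, $d$ and the bounds in C1 and C2. Moreover, for fixed $V$ and $\log K=O(\log n)$, parts (i), (ii) and (iv) of Theorem 3.2 hold with $\Lambda$ in place of $F$.*

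*Proof* For each value of $\delta$, the loss is $\psi(z,\Lambda(t))$, where $\psi$ is smooth on a compact box and its derivatives are bounded uniformly in $\beta$. Approximate $\psi$ uniformly by step functions on fine grids. Each step function is a combination of indicators of orthants. Its coefficients are mixed differences of $\psi$, so their absolute sum is bounded by a constant. Substituting a monotone $\Lambda$ turns orthants into boxes. Hence $\sup_f\|\ell_f\|_v\le C$.

The fitted probabilities are bounded away from 0 and 1, so A2 follows as in Sect. 3.1. Theorem 2.2 gives the first claim. Also, for constants $c,c'>0$,

$$
\rho^2(f)\ge c\,\mathrm E\{(\beta-\beta_0)'Z+\log\Lambda(T)-\log\Lambda_0(T)\}^2\ge c'\{|\beta-\beta_0|^2+\|\Lambda-\Lambda_0\|^2\}. \tag{9}
$$

For the last step, the conditional variance given $T$ bounds $|\beta-\beta_0|^2$, and the triangle inequality then bounds $\|\Lambda-\Lambda_0\|$. The rates are proved in Appendix B. □

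## 4 Sharpness

### 4.1 Other scalings of the penalty

Replace $\sqrt{n/m}$ in the training fits by a constant $\kappa>0$. Keeping the same penalty for the averaged loss is the case $\kappa=1$. Keeping the same penalty for the summed loss is the case $\kappa=n/m$.

**Theorem 4.1** *(Uniqueness of the square root rule) Fix $V$ and $\kappa\ne\sqrt{V/(V-1)}$. Consider least squares with $T$ uniform on $(0,1)$ and $F_0(t)=(1+2t)/4$ on that interval. There are lists of two convex penalties, depending on $n$, for which*

$$
\min_p\bar\rho^2(p)=O_P(n^{-1}),\qquad\min_p\rho^2(\hat F_p)\le\frac{\log^2n}{n},\qquad\rho^2(\hat F)=\{1+o_P(1)\}\,n^{-4/5}.
$$

*Proof* Divide $(0,1)$ into $N=\lfloor\sqrt n\rfloor$ equal cells, and let $\phi_j$ be the tent function with slopes $\pm1/2$ on cell $j$. Put $e=\Delta-F_0(T)$ and

$$
S_k=2\sum_j|\mathbb P_k(e\phi_j)|,\qquad\gamma_n=\sqrt{\frac{8}{\pi n}}\sum_j\{P(e\phi_j)^2\}^{1/2}\asymp n^{-3/4}.
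$$

For $k=m,n$ we have $k/N\to\infty$. The central limit theorem therefore applies uniformly in $j$, with convergence of absolute first moments. Changing one observation changes $S_k$ by at most $1/(Nk)$, so $\mathrm{Var}\,S_k=O(n^{-2})$. Hence $S_k=\gamma_n\{\sqrt{n/k}+o_P(1)\}$.

Choose $\alpha$ strictly between $1$ and $\sqrt{n/m}/\kappa$. Then $\alpha-1$ and $\kappa\alpha-\sqrt{n/m}$ have opposite signs. Let $w_0=0$ if the latter is positive, and $w_0=1$ otherwise. With $R=n^{-2/5}$, consider

$$
F=F_0+(w-w_0)R+\sum_jc_j\phi_j,\qquad|c_j|\le w\le1 .
$$

For large $n$ these functions form a convex subset of $\mathcal F$, on which $w$ is an affine function of $F$. Let $p_1(F)=\alpha\gamma_nw$ on this set and $p_1=\infty$ elsewhere.

Put $\kappa_m=\kappa$ and $\kappa_n=1$. After subtracting $\mathbb P_k\ell_0$ and minimizing over the $c_j$, the criterion is

$$
w(\kappa_k\alpha\gamma_n-S_k)+O_P(|w-w_0|R^2+n^{-1}),
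$$

uniformly in $w$. The coefficient of $w$ has exact order $\gamma_n$, and $R^2=o(\gamma_n)$. So the training fits have $w-w_0=O_P(n^{-1/4})$ and excess risk $O_P(n^{-1})$. On the full sample the coefficient has the opposite sign. Thus $w\to1-w_0$ in probability, and the excess risk is $\{1+o_P(1)\}R^2$.

Let $p_2$ be the constraint $F=F_0+n^{-1/2}\log n$. Inequality (6) does not depend on the scaling, and it shows that $\hat p=p_1$ with probability tending to one. □

### 4.2 The variation term

The term $\hat M/n$ in the squared remainder of Theorem 2.1 is also needed. Let $T$ be uniform, let the response be an independent random sign, and use squared loss. Take $m=n/2$ and integers $M\to\infty$ with $M\le m$.

Let $\mathcal F$ contain the constant $\{M/(10n)\}^{1/2}$, with penalty zero. Add all functions equal to $\pm1$ at $M$ points and zero elsewhere, with penalty $1.2M/n$. These have zero excess risk, and all the losses have variation $O(M)$.

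After subtracting one, the criterion (2) at the constant is $\{0.1+o_P(1)\}M/n$. Its minimum over the other functions is $(1.2\sqrt2-2)M/n<0$ on the subsample, and $0.2M/n$ on the full sample. With probability tending to one, therefore, $\rho^2(f_m)=0$ and $\rho^2(f_n)=M/(10n)$. The dependence on the variation is thus sharp up to the factor $L_n$.

## 5 Concluding remarks

Under the square root rule, refitting after cross validation costs at most a remainder governed by the number of candidates and the variation of the fitted losses. With current status data that variation is bounded by the model itself. To prove a rate for a cross-validated estimator, down to the size of the remainder, it is then enough to find one candidate that attains it. The other candidates need no analysis.

Some questions remain. The remainder grows with $V$, so leave-one-out validation is not covered. Neither are unbounded losses or growing dimension. Theorem 4.1 rules out a general theorem for other constant scalings, but does not decide whether they work for the particular penalty (8). Finally, our results concern risk, and we have not derived the limiting distribution of $\hat\beta$ after cross validation.

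## Appendix A

### Proof of Technical Tool 2.1 for $d\ge2$

The multivariate couplings reviewed by Cattaneo and Yu (2024) do not give (3) for general $d$ and $P$, so we include a proof. It uses the martingale embedding method of Eldan et al. (2020), with an operator norm bound in place of their trace bound.

**Lemma A.1** *Let $\xi_1,\dots,\xi_k$, $k\le n$, be i.i.d. centered vectors taking finitely many values in the unit ball of $\mathbb R^N$. Let $U$ be a finite subset of that ball, and let $y\ge\log(nN|U|)$. There is a coupling with $G\sim\mathcal N(0,k\,\mathrm{Cov}\,\xi_1)$ such that, with probability at least $1-Ce^{-y}$,*

$$
\max_{u\in U}\Big|u'\Big(\sum_i\xi_i-G\Big)\Big|\le Cy^{5/2}.
$$

*Proof* *Step 1: embedding.* List the values of $\xi_1$ in order of decreasing norm, and reveal in turn whether $\xi_1$ equals each of them. The conditional means form a martingale. Until the value is known, each step has two distinct outcomes. Realize each step by Brownian motion along the segment joining them.

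This gives a martingale $Y_t=\int_0^t\gamma_s\,dW_s$ in the unit ball, driven by a scalar Brownian motion. Here $|\gamma_t|=1\{t\le\tau\}$, and $Y_\tau$ is distributed as $\xi_1$. Since $|Y_t|^2-t\wedge\tau$ is a martingale, the conditional mean of $(\tau-t)_+$ at time $t$ is at most one. Markov's inequality and iteration give $\Pr(\tau>2j)\le2^{-j}$.

Take $k$ independent copies, and put $Q_t=\sum_i\gamma_{i,t}\gamma_{i,t}'$ and $\bar Q_t=\mathrm EQ_t$. Let $\Pi_t$ be the projection on the range of $Q_t$, and let $\tilde W$ be an independent Brownian motion in $\mathbb R^N$. By Lévy's characterization,

$$
dB_t=(Q_t^{1/2})^{+}\sum_i\gamma_{i,t}\,dW_{i,t}+(I-\Pi_t)\,d\tilde W_t
$$

defines a Brownian motion, where $+$ denotes the pseudoinverse. Then $\sum_i\xi_i=\int_0^\infty Q_t^{1/2}dB_t$, and $G=\int_0^\infty\bar Q_t^{1/2}dB_t$ has the required law. Put $D_t=Q_t^{1/2}-\bar Q_t^{1/2}$.

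*Step 2: a bound at fixed time.* We claim that, in operator norm,

$$
\Pr(\|D_t\|>Cy^{3/2})\le e^{-3y}. \tag{10}
$$

Drop the index $t$, and put $s_*=C_0y$ with $C_0$ large. Since $\|D\|^2\le\max(\|Q\|,\|\bar Q\|)\le k$, we may assume $k>s_*$.

For $s>0$, let $e(s)$ be the least number with $\pm(Q-\bar Q)\preceq e(s)(\bar Q+sI)$. It is nonincreasing in $s$. The independent matrices

$$
R_i=(\bar Q+sI)^{-1/2}\gamma_i\gamma_i'(\bar Q+sI)^{-1/2}
$$

satisfy $0\preceq R_i\preceq I/s$ and $\sum_i\mathrm ER_i^2\preceq I/s$, and $e(s)=\|\sum_i(R_i-\mathrm ER_i)\|$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives

$$
\Pr\{e(s)>x\}\le2N\exp(-sx^2/3),\qquad0<x\le1 .
$$

Apply this with $x=\frac13\sqrt{s_*/s}$ at the points $s=2^js_*\le k$. By monotonicity, with probability at least $1-e^{-3y}$ we have $e(s)\le\frac12\sqrt{s_*/s}$ on all of $[s_*,k]$. On this event $\|Q-\bar Q\|\le2ke(k)\le\sqrt{s_*k}$, and

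$$
\|(\bar Q+sI)^{-1}-(Q+sI)^{-1}\|\le
\begin{cases}
s^{-1},&s<s_*,\\
2e(s)/s\le\sqrt{s_*}\,s^{-3/2},&s_*\le s\le k,\\
\sqrt{s_*k}\,s^{-2},&s>k .
\end{cases}
$$

Insert these bounds in the identity

$$
Q^{1/2}-\bar Q^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\{(\bar Q+sI)^{-1}-(Q+sI)^{-1}\}\,ds .
$$

We obtain $\|D\|\le\sqrt{s_*}(4+\log k)/\pi$, which proves (10).

*Step 3: integration.* We have $\|D_t\|^2\le k\le e^y$ and $\mathrm E\|D_t\|^2\le2k\Pr(\tau\ge t)$. Use (10) for $t\le10y$, and the tail bound on $\tau$ for larger $t$. This gives

$$
\int_0^\infty\|D_t\|^2dt\le Cy^4+R,\qquad R\ge0,\quad\mathrm ER\le Ce^{-y}.
$$

So, outside an event of probability $Ce^{-y}$, all the martingales $\int u'D_t\,dB_t$ have quadratic variation at most $Cy^4$. The exponential inequality for continuous martingales and a union bound over $U$ finish the proof. □

We now prove (3) for boxes. Cut each coordinate axis at its marginal quantiles of orders $j/n$, $1\le j<n$. This gives at most $2n$ cells, each a single point or an open interval of marginal mass at most $1/n$. For a box $B$, let $B^-$ be the union of the products of cells contained in $B$.

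The set $B\setminus B^-$ is covered by $2d$ coordinate slabs of mass at most $1/n$. By Bernstein's inequality, with high probability every such slab holds at most $C\log n$ observations. Then $|\mathbb G_k(1_B-1_{B^-})|\le C\log n/\sqrt k$ for all $B$. Boxes have polynomial covering numbers, so Dudley's entropy bound and Technical Tool 2.2 give $\sup_B|\mathbb B_k(1_B-1_{B^-})|\le C\sqrt{\log n/n}$. Both exceptional probabilities can be made smaller than $n^{-a}/3$.

It remains to treat the boxes $B^-$, of which there are at most $Cn^{2d}$. Let $q=\lceil\log_2(2n)\rceil$, and number the cells on each axis in order. Let $\Phi(x)$ be the vector of indicators of all products of dyadic blocks of cells. Its dimension is at most $(8n)^d$, and $|\Phi(x)|^2\le(q+1)^d$. A run of consecutive cells is a disjoint union of at most $2q$ dyadic blocks. Hence $1_{B^-}=u_B'\Phi$ with $|u_B|^2\le(2q)^d$.

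Apply Lemma A.1 to $\xi_i=\{\Phi(X_i)-P\Phi\}/\{2(q+1)^{d/2}\}$ and the vectors $u_B/(2q)^{d/2}$, with $y=C\log n$. The resulting error for $\mathbb G_k1_{B^-}$ is at most $C(\log n)^{d+5/2}/\sqrt k$. Regular conditional distributions attach this coupling to the given sample and extend the Gaussian vector to a bridge. □

## Appendix B

### Proof of Theorem 3.2 and of the rates in Theorem 3.3

By the oracle inequalities, it suffices to find one candidate whose fit to a sample of size $m\asymp n$ has the stated rate. We write $F$ for the unknown function in both models, and use (9) in the Cox model. Every fit $f$ satisfies

$$
\rho^2(f)+p(f)\le|(\mathbb P_m-P)g_f|+\sqrt2\,p(f_0)+n^{-1}. \tag{11}
$$

We use the following standard bound (Van de Geer, 2000, Lemma 5.13). If a uniformly bounded class $\mathcal H$ has $L_2(P)$ bracketing entropy $O(\epsilon^{-1/s})$, with $s\ge1$, then

$$
\sup_{g\in\mathcal H}\frac{|(\mathbb P_m-P)g|}{\nu_s\{(Pg^2)^{1/2}+\nu_s\}}=O_P(1).
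$$

The losses are Lipschitz in $F(t)$ and in $\beta$. Bounded monotone functions have bracketing entropy $O(1/\epsilon)$ (Van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence, uniformly in $f$,

$$
|(\mathbb P_m-P)g_f|\le O_P(1)\,\nu_1\{\rho(f)+\nu_1\}. \tag{12}
$$

Next consider the union over $j\ge0$ of the classes $\{2^{-j}g_f:\|F^{(s)}\|_2\le2^j\}$. Each has supremum norm entropy $O(\epsilon^{-1/s})$, uniformly in $j$ (Birman and Solomjak, 1967). Those with $2^j\ge b/\epsilon$ lie within $\epsilon$ of zero. The union therefore has entropy of the same order, and uniformly in $f$,

$$
|(\mathbb P_m-P)g_f|\le O_P(1)\,\nu_s\{\rho(f)+\nu_s(1+\|F^{(s)}\|_2)\}. \tag{13}
$$

*Parts (i) and (ii).* Part (i) follows from (11) and (12). For (ii), take a fixed constraint of order $s_0$ satisfied by $F_0$, and use (11) and (13).

*Part (iii).* There is $A\ge2$ with $\|F_0^{(s)}\|_2\le A^ss!$ for all $s\ge1$. Take $s=\lceil\log n\rceil$ and a constraint with radius in $[A^ss!,2A^ss!]$. Divide $[\tau_l,\tau_u]$ into a sufficiently large fixed number of equal pieces. By Taylor's formula, every function satisfying the constraint is within $1/n$ of a piecewise polynomial of degree less than $s$.

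These piecewise polynomials form a linear space of dimension $O(\log n)$. Symmetrization, contraction and the Cauchy–Schwarz inequality give

$$
\mathrm E\sup|(\mathbb P_m-P)g_F|\le C\{r\sqrt{\log n/n}+n^{-1}\},
$$

where the supremum is over the constrained $F$ with $\rho(F)\le r$. The rate theorem of Van der Vaart and Wellner (1996, Theorem 3.4.1) yields $\rho^2=O_P(\log n/n)$.

*Part (iv).* Fix $\lambda_0$, and let $f$ be a fit with penalty $p=p_{S,\lambda_0,1}$. Since $p(f_0)=O(\nu_{s_0}^2)$, inequalities (11) and (12) give

$$
\rho^2(f)+p(f)=O_P(n^{-2/3}). \tag{14}
$$

This settles $s_0=1$. Suppose $s_0\ge2$, so that $F_0'$ is bounded above and away from zero. Let $s$ be the order attaining the minimum in (8) at the fit. We claim that, with probability tending to one,

$$
\|F^{(s)}\|_2\le C\{1+J_s(F)\}, \tag{15}
$$

where $C$ does not depend on $\lambda_0$. For $s=1$ this holds because $F$ is bounded.

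For $s\ge2$, put $\phi=\log F'$, and divide $[\tau_l,\tau_u]$ into equal windows of length $\omega\asymp n^{-1/5}$. By (14), $J_s(F)$ is $O_P(n^{1/15})$ if $s=2$ and $O_P(n^{1/6})$ if $s\ge3$. So on every window, $\phi$ differs from a polynomial of degree at most $s-2$ by at most $J_s(F)\omega^{s-3/2}=o_P(1)$.

Let $t$ be at distance at least $\omega/(2S)$ from $\tau_l$ and $\tau_u$, and put $e=|F(t)-F_0(t)|$. Since $F$ is monotone and $F_0$ is Lipschitz,

$$
\|F-F_0\|_2^2\ge c\,e^2\min(e,\omega).
$$

By (14) and the lower bound on the density of $T$, the left side is $o_P(\omega^3)$. Thus $e=o_P(\omega)$, uniformly over such $t$.

Split each window into $2s-1$ equal parts. On each of the $s-1$ even-numbered parts, the averages of $F'$ and $F_0'$ differ by $o_P(1)$. With probability tending to one, each such part therefore contains a point where $|\phi|\le\|\log F_0'\|_\infty+1$. These points are at least $\omega/(2s-1)$ apart, so Lagrange interpolation bounds the approximating polynomial on the whole window. Hence $\|\phi\|_\infty\le C$. The chain rule and the Gagliardo–Nirenberg inequalities (Nirenberg, 1959) now give

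$$
\|(e^\phi)^{(s-1)}\|_2\le C\{1+\|\phi^{(s-1)}\|_2\},
$$

which is (15).

Given $\epsilon>0$, combine (15) with (13) for the orders $1,\dots,S$. There is a constant $D$, not depending on $\lambda_0$, such that with probability at least $1-\epsilon$ for large $n$,

$$
|(\mathbb P_m-P)g_f|\le D\nu_s[\rho(f)+\nu_s\{1+J_s(F)\}]\le\tfrac12\rho^2(f)+\nu_s^2\{J_s^2(F)+D^2+D\}.
$$

Choose $\lambda_0$ from the list with $\lambda_0^2\ge D^2+D$. The last term is then at most $p(f)$, and (11) gives $\rho^2(f)\le2\sqrt2\,p(f_0)+2/n=O(\nu_{s_0}^2)$. The refit competes with every candidate, so the dependence of $\lambda_0$ on $\epsilon$ is harmless. □
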